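\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\Lang}{\mathcal L}
\newcommand{\Adm}{\mathcal A}
\newcommand{\f}{\varphi}
\newcommand{\up}{{\uparrow}}
\newcommand{\rup}{{\uparrow^*}}
\newcommand{\wk}{\mathsf{wK4}}
\newcommand{\mul}[1]{\mu\text{-}#1^{\Lang}}
\newcommand{\loc}[1]{\llbracket #1\rrbracket}
\newcommand{\head}[1]{\medskip\par\noindent\textbf{#1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{The Topological Mu-Calculus:\\ completeness one cluster at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Baltag, Bezhanishvili and Fern\'andez-Duque that the $\mu$-calculus and its natural (subformula-closed) fragments are complete, decidable and have the strong finite model property over weakly transitive frames and over topological spaces. Fixed points are handled by one lemma, which reduces truth in a locally definable cluster to truth in that cluster taken alone. A finite space is then assembled by adding clusters, and has at most $2^{2n+1}$ points for a formula of length $n$. The same lemma yields the extensions of the theorem to canonical cofinal subframe logics over $\wk$, and to $T_0$ and $T_D$ spaces.
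\end{abstract}

\section{Introduction}

The modal $\mu$-calculus has a very short axiomatization: Kozen \cite{Kozen} added one axiom and one rule to basic modal logic. Its completeness over arbitrary Kripke frames is a hard theorem of Walukiewicz \cite{Wal}. One obstacle is that the logic is not compact, so the canonical model gives some fixed points the wrong values.

Modal formulas can also be read in a topological space, with $\Diamond$ taking a set to its set of limit points \cite{MT}. The resulting modal logic is $\wk$, the logic of weakly transitive frames \cite{Esakia}. Baltag, Bezhanishvili and Fern\'andez-Duque \cite{BBF,BBFj} proved that $\wk$ remains complete when fixed points are added together with Kozen's axiom and rule, and that the resulting logic has the finite model property (FMP) and is decidable. They restrict the canonical model to its \emph{final} theories and show that this submodel has finite depth and finitely many bisimilarity classes. They deduce that the relevant fixed points are reached in finitely many steps, and prove a truth lemma for formulas and their approximants by a double induction on depth and syntax. A quotient and a duplication of points then give a finite space.

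Our aim is to prove the same theorem more simply. The proof has two steps. First, we evaluate fixed points in the canonical model over its definable sets only, which makes the truth lemma immediate. We show that on a locally definable cluster this semantics is the standard semantics of the cluster alone, once the diamonds witnessed strictly above the cluster are replaced by $\top$. This \emph{Cluster Lemma} is a plain induction on subformulas. Second, we grow a finite model greedily. As long as the model omits some type of the canonical model, we take a maximal theory of omitted type. The types strictly above that theory are already present, so we can attach a small copy of its cluster below them.

The proof of the main theorem thus uses no final submodel, no induction on depth, no count of bisimilarity classes and no syntactic approximants. It also gives a single exponential bound on model size, where the count in \cite{BBF} gives a tower of exponentials.

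Several ingredients are borrowed. Maximal theories go back to Fine \cite{Fine}, and fixed points over definable sets to Ambler, Kwiatkowska and Measor \cite{AKM} (see also \cite{BH}). The idea of altering a fixed point on one definable cluster is from \cite{BBF}. For finite models, a close relative of the Cluster Lemma is due to Fern\'andez-Duque and Papafilippou \cite{FP}. The proof of the main theorem assumes only textbook facts about canonical models and monotone operators.

\head{The structure of this paper} Sections \ref{secSpaces} and \ref{secMu} fix the definitions and state the main theorem. Section \ref{secTruth} proves the Cluster Lemma, and Section \ref{secProof} builds the finite model. Sections \ref{secSub} and \ref{secTop} treat cofinal subframe logics and $T_0$ and $T_D$ spaces. Section \ref{secConc} compares the proof with earlier work.

\section{Derivative spaces}\label{secSpaces}

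\begin{definition}
A \emph{derivative space} is a set $W$ with an operator $d$ on $\mathcal P(W)$ that preserves finite unions (including the empty one) and satisfies $d(d(X))\subseteq X\cup d(X)$. A \emph{d-morphism} from $(W,d)$ to $(W',d')$ is a map $\pi\colon W\to W'$ with $\pi^{-1}d'(Y)=d(\pi^{-1}Y)$ for all $Y\subseteq W'$.
\end{definition}

We view a topological space as a derivative space by letting $d(X)$ be the set of limit points of $X$.

\head{Frames} A frame $(W,\to)$ is \emph{weakly transitive} if the reflexive closure $\to^*$ of $\to$ is transitive. All our frames are weakly transitive. If $w\to s$, we say that $w$ \emph{sees} $s$. A frame is a derivative space, where $d(X)$ consists of the points that see a point of $X$. The d-morphisms between frames are the usual bounded morphisms.

We write $w\up$ for the set of points seen by $w$, and put $w\rup=\{w\}\cup w\up$ and $X\rup=\bigcup_{w\in X}w\rup$. A set $U$ is an \emph{upset} if $U\rup=U$. The upsets form an Alexandroff topology, in which $w\rup$ is the least neighborhood of $w$. In an irreflexive frame we have $w\rup\setminus\{w\}=w\up$, so $d$ is the limit point operator of this topology. Thus \emph{irreflexive frames are Alexandroff spaces}.

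\head{Clusters} A \emph{cluster} is an equivalence class of the relation $w\to^*s\to^*w$. For a cluster $C$, let
\[C^+=C\rup\setminus C\]
be the set of points strictly above it. This is an upset. Each point of $C$ sees all the other points of $C$ and all the points of $C^+$.

\section{Mu-calculus on derivative spaces: main result}\label{secMu}

\noindent\textbf{Syntax} Formulas are built from a countably infinite set of variables by the grammar
\[\f::=\top\mid x\mid\neg\f\mid\f\wedge\f\mid\Diamond\f\mid\nu x.\f,\]
where in $\nu x.\f$ each free occurrence of $x$ in $\f$ lies under an even number of negations. The other connectives, $\Box$ and $\mu$ are the usual abbreviations. Bound variables may be renamed, and substitution avoids capture.

A \emph{natural sublanguage} is a set $\Lang$ of formulas that contains $\top$ and is closed under $\neg$, $\wedge$, $\Diamond$, subformulas, and substitution of its own members for variables.\footnote{Closure under subformulas is not listed in the definition in \cite{BBF}, but is used in the proof there. Some such condition is needed. In the language generated from $\top$, the variables and $\nu x.\nu y.(x\wedge y)$ by $\neg,\wedge,\Diamond$, neither fixed point principle has any instances, so this valid formula is unprovable.} The full language is an example.

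\head{Semantics} A \emph{model} is a derivative space with a valuation $v$, which assigns a subset of $W$ to each variable. We put $\|x\|_v=v(x)$, interpret the Booleans as usual, and put $\|\Diamond\f\|_v=d(\|\f\|_v)$ and
\begin{equation}\label{eqNu}
\|\nu x.\f\|_v=\bigcup\{X: X\subseteq\|\f\|_{v[x:=X]}\}.
\end{equation}

\begin{definition}
Let $\wk$ be the least normal modal logic containing $\Diamond\Diamond p\Rightarrow p\vee\Diamond p$. For a normal modal logic $\Lambda\supseteq\wk$ and a natural sublanguage $\Lang$, the system $\mul\Lambda$ has the following axioms and rules, restricted to formulas of $\Lang$:
\begin{itemize}
\item all substitution instances of theorems of $\Lambda$;
\item Modus Ponens and Necessitation;
\item the \textbf{Fixed Point Axiom} $\nu x.\theta\Rightarrow\theta(\nu x.\theta)$;
\item the \textbf{Induction Rule}, with premise $\alpha\Rightarrow\theta(\alpha)$ and conclusion $\alpha\Rightarrow\nu x.\theta$.
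\end{itemize}
\end{definition}

By the Knaster--Tarski theorem, (\ref{eqNu}) is a fixed point, and it contains every post-fixed point. So $\mul\Lambda$ is sound for every derivative space that validates $\Lambda$. The following is \cite[Thm.~III.5]{BBF}, with an explicit bound.

\begin{thm}[Completeness, FMP and Decidability]\label{thmMain}
Let $\Lang$ be a natural sublanguage, and let $\f_0\in\Lang$ have length $n$. The following are equivalent:
\begin{enumerate}
\item $\f_0$ is consistent in $\mul\wk$;
\item $\f_0$ is satisfiable in an irreflexive weakly transitive frame with at most $2^{2n+1}$ points;
\item $\f_0$ is satisfiable in a derivative space.
\end{enumerate}
Hence $\mul\wk$ is sound and weakly complete, with the strong FMP, for each of these classes: weakly transitive frames, Alexandroff spaces, topological spaces and derivative spaces. Its satisfiability problem is decidable.
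\end{thm}

Here \emph{strong} means that the size of the model has a computable bound. The last two sentences follow from the equivalence, since the frames in 2) belong to all four classes and can be searched exhaustively. Clearly 2) implies 3), and 3) implies 1) by soundness. It remains to prove that 1) implies 2).

\section{Truth-preserving constructions}\label{secTruth}

We start with a standard invariance property, and use it to shrink clusters.

\begin{lemma}[Invariance]\label{lemInv}
If $\pi$ is a d-morphism and $v(x)=\pi^{-1}v'(x)$ for all $x$ free in $\f$, then $\|\f\|_v=\pi^{-1}\|\f\|_{v'}$.
\end{lemma}

\begin{proof}
We use induction on $\f$. Only the case $\nu x.\psi$ needs comment. The greatest fixed point of a monotone operator $F$ on a powerset is the intersection of the transfinite sequence $X_\alpha=\bigcap_{\beta<\alpha}F(X_\beta)$. Now $\pi^{-1}$ commutes with intersections and, by the induction hypothesis, with the operators defined by $\psi$. So it carries one sequence to the other.
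\end{proof}

Given a finite set $V$ of variables, the \emph{color} of a point in a model is the set of variables of $V$ true at it.

\begin{lemma}[Small Clusters]\label{lemSmall}
Let $C$ be a Kripke model consisting of one cluster. There is an irreflexive one-cluster model $D$, with the same colors as $C$ and at most $2^{|V|+1}$ points, such that any two points of the same color, in $C$ or in $D$, satisfy the same formulas with free variables in $V$.
\end{lemma}

\begin{proof}
Call a color \emph{single} if exactly one point of $C$ has it, and that point is irreflexive. Give $D$ one point of each single color and two points of each other color of $C$, and let its relation be $\neq$. In both models, a point of color $c$ sees all the other colors of $C$, and it sees $c$ iff $c$ is not single. So sending each point to its color gives d-morphisms from $C$ and from $D$ to one and the same frame of colors. Make $x\in V$ true at $c$ iff $x\in c$, and apply Lemma \ref{lemInv}.
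\end{proof}

\head{Admissible semantics} A \emph{general frame} $(W,\to,\Adm)$ is a frame with a Boolean subalgebra $\Adm\subseteq\mathcal P(W)$ closed under $d$. The members of $\Adm$ are called \emph{admissible}. On a general frame, valuations take admissible values, and $X$ in (\ref{eqNu}) ranges over $\Adm$ only. We speak of an \emph{$\Lang$-frame} if $\|\f\|_v\in\Adm$ for all $\f\in\Lang$ and all valuations $v$. A Kripke frame with the standard semantics is the $\Lang$-frame with $\Adm=\mathcal P(W)$.

In an $\Lang$-frame, let $\nu x.\psi\in\Lang$ have value $P$, and put $F(X)=\|\psi\|_{v[x:=X]}$. By positivity, $F\colon\Adm\to\Adm$ is monotone. Hence $P\subseteq F(P)$, so $F(P)\subseteq F(F(P))$, and so $F(P)\subseteq P$. Thus $P$ is the greatest admissible fixed point of $F$.

An upset $U$ becomes a general frame when given the sets $X\cap U$ with $X\in\Adm$. We write $\|\f\|^U_v$ for the value of $\f$ in this frame under the restriction of $v$.

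\begin{lemma}[Locality]\label{lemLoc}
If $U$ is an upset of an $\Lang$-frame, then $\|\f\|^U_v=\|\f\|_v\cap U$ for all $\f\in\Lang$ and all $v$. In particular, $U$ is an $\Lang$-frame, and $\|\f\|_v\cap U$ depends only on the restriction of $v$ to $U$.
\end{lemma}

\begin{proof}
We use induction on $\f$, for all $U$ and $v$. Only $\f=\nu x.\psi$ is not immediate. Let $F$ be as above. By the induction hypothesis, $\|\f\|_v^U$ is the union of the sets $X\cap U$ such that $X\in\Adm$ and $X\cap U\subseteq F(X)$. One of these sets is $\|\f\|_v\cap U$.

Conversely, given such an $X$, put $Z=X\setminus F(X)$ and $O=W\setminus(Z\cup d(Z))$. Then $O$ is admissible, and it is the largest upset disjoint from $Z$, so $U\subseteq O$. Since $X$ and $X\cap O$ agree on $O$, the induction hypothesis for $O$ gives
\[X\cap O\subseteq F(X)\cap O=F(X\cap O)\cap O.\]
Hence $X\cap U\subseteq X\cap O\subseteq\|\f\|_v$.
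\end{proof}

\head{Types} From now on, fix $\f_0\in\Lang$ of length $n$, written so that no variable is bound twice, or is both free and bound. Let $V$ be the set of all its variables, free or bound. Let $\Sigma$ consist of $V$ and the subformulas of $\f_0$, so that $|\Sigma|\leq n$.

The \emph{type} of a point in a model is the set of formulas of $\Sigma$ true at it. A point is \emph{coherent} if, for each $\nu x.\chi\in\Sigma$, it satisfies $x$ iff it satisfies $\nu x.\chi$. This depends only on its type. For a set $U$ of points, put
\[\Delta(U)=\{\chi:\Diamond\chi\in\Sigma\text{ and $\chi$ is true somewhere in }U\}.\]
Given a set $\Delta\subseteq\Sigma$, we define a translation $\psi\mapsto\psi^\Delta$ of the formulas in $\Sigma$. It fixes $\top$ and the variables, commutes with $\neg$, $\wedge$ and $\nu x$, and satisfies
\[(\Diamond\chi)^\Delta=\begin{cases}\top&\text{if }\chi\in\Delta,\\ \Diamond(\chi^\Delta)&\text{otherwise.}\end{cases}\]

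A cluster $C$ is \emph{locally admissible} if $C=X\cap C\rup$ for some $X\in\Adm$. In a Kripke frame, every cluster is locally admissible. We write $\loc\psi_v$ for the value of $\psi$ in the \emph{Kripke} frame $C$, under the standard semantics and the valuation $x\mapsto v(x)\cap C$.

\begin{lemma}[Cluster Lemma]\label{lemCluster}
Let $C$ be a locally admissible cluster of an $\Lang$-frame with valuation $v$. Suppose that all points of $C^+$ are coherent, and let $\Delta=\Delta(C^+)$. Then for all $\psi\in\Sigma$,
\[\|\psi\|_v\cap C=\loc{\psi^\Delta}_v.\]
\end{lemma}

\begin{proof}
By Locality, we may assume that $W=C\cup C^+$ and $C\in\Adm$. Call a valuation $u$ a \emph{variant} if it agrees with $v$ on $C^+$. By Locality again, for every variant $u$ and every $\psi\in\Sigma$,
\begin{equation}\label{eqAbove}
\|\psi\|_u\cap C^+=\|\psi\|_v\cap C^+.
\end{equation}
We show by induction on $\psi$ that $\|\psi\|_u\cap C=\loc{\psi^\Delta}_u$ for all variants $u$. The atomic and Boolean cases are trivial.

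\smallskip
\emph{Case $\Diamond\chi$.} If $\chi\in\Delta$, then $\|\chi\|_u$ meets $C^+$ by (\ref{eqAbove}), so both sides equal $C$. Otherwise $\|\chi\|_u\subseteq C$ by (\ref{eqAbove}), so $\|\chi\|_u=\loc{\chi^\Delta}_u$ by the induction hypothesis. Both sides then consist of the points of $C$ that see a point of this set.

\smallskip
\emph{Case $\nu x.\chi$.} For $X\in\Adm$ and $Y\subseteq C$, put
\[F(X)=\|\chi\|_{u[x:=X]},\qquad G(Y)=\loc{\chi^\Delta}_{u[x:=Y]}.\]
Let $P$ be the greatest admissible fixed point of $F$, and $Q$ the greatest fixed point of $G$. We must show that $P\cap C=Q$.

By (\ref{eqAbove}) and coherence, $P$ agrees with $v(x)$ on $C^+$. So if $X\in\Adm$ agrees with $P$ on $C^+$, then $u[x:=X]$ is a variant, as is $u[x:=P]$. The induction hypothesis and (\ref{eqAbove}) give, respectively,
\begin{align*}
F(X)\cap C&=G(X\cap C),\\
F(X)\cap C^+&=F(P)\cap C^+=X\cap C^+.
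\end{align*}
Therefore, for every such $X$,
\begin{equation}\label{eqFix}
F(X)=X\quad\text{iff}\quad G(X\cap C)=X\cap C.
\end{equation}
Taking $X=P$ gives $P\cap C\subseteq Q$.

For the converse, Lemma \ref{lemSmall} shows that $Q=\loc{\nu x.\chi^\Delta}_u$ is a union of color classes of $C$ under $u$. There are finitely many of these, and each is a Boolean combination of $C$ and the sets $u(y)$ with $y\in V$. So $X=Q\cup(P\setminus C)$ is admissible. By (\ref{eqFix}) it is a fixed point of $F$, whence $Q\subseteq X\subseteq P$.
\end{proof}

\section{Proof of the main Completeness/FMP result}\label{secProof}

\noindent\textbf{Plan of the Proof} We turn the canonical frame into an $\Lang$-frame in which all points are coherent, and recall why it has enough locally admissible clusters. This works for any $\Lambda\supseteq\wk$. We then copy such clusters into a finite model until it realizes every canonical type.

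\head{Canonical Model} Let $\Omega$ be the set of \emph{theories}, that is, maximal $\mul\Lambda$-consistent subsets of $\Lang$. Put $T\to S$ iff $\f\in S$ whenever $\Box\f\in T$. Let $\widehat\f=\{T:\f\in T\}$ and $\Adm=\{\widehat\f:\f\in\Lang\}$. We use the following facts of basic modal logic \cite[Chs.~4--5]{BdRV}, in which fixed points play no part.
\begin{itemize}
\item The frame $(\Omega,\to)$ is weakly transitive.
\item The map $\f\mapsto\widehat\f$ respects the Booleans, and $\widehat{\Diamond\f}=d(\widehat\f)$.
\item We have $\widehat\f\subseteq\widehat\psi$ iff $\f\Rightarrow\psi$ is provable.
\item $\Adm$ is a clopen basis of a compact Hausdorff topology on $\Omega$, the Stone topology.
\end{itemize}
The next lemma is the known completeness argument for admissible semantics \cite{AKM,BH}. It is the only place where the completeness proof uses the fixed point principles.

\begin{lemma}\label{lemCan}
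Let $\sigma$ map variables to formulas of $\Lang$, and put $\widehat\sigma(x)=\widehat{\sigma(x)}$. In $(\Omega,\to,\Adm)$ we have $\|\f\|_{\widehat\sigma}=\widehat{\f\sigma}$ for all $\f\in\Lang$. Hence $\Omega$ is an $\Lang$-frame.
\end{lemma}

\begin{proof}
We use induction on $\f$, for all $\sigma$. The facts above cover every case except $\f=\nu x.\psi$. Renaming $x$ if necessary, write $\f\sigma=\nu x.\theta$, where $\theta(\alpha)=\psi(\sigma[x:=\alpha])\in\Lang$ for all $\alpha\in\Lang$. By the induction hypothesis, $\|\f\|_{\widehat\sigma}$ is the union of the sets $\widehat\alpha$ such that $\alpha\Rightarrow\theta(\alpha)$ is provable. By the Fixed Point Axiom, $\widehat{\nu x.\theta}$ is one of these sets. By the Induction Rule, it contains all the others. The last claim holds because every valuation has the form $\widehat\sigma$.
\end{proof}

Start with a valuation $v$ such that $v(x)=\widehat x$ for the free variables of $\f_0$. Then $\|\f_0\|_v=\widehat{\f_0}$. Go through the formulas $\nu x.\chi\in\Sigma$ in order of decreasing length, each time resetting $v(x)$ to the current value of $\nu x.\chi$. A free variable of $\nu x.\chi$ is either free in $\f_0$ or bound by a longer formula, so this value is unaffected by the present step and by all later ones. The value of $\f_0$ never changes. We equip $\Omega$ with the resulting valuation $v$. Thus \emph{all points of $\Omega$ are coherent, and $\|\f_0\|_v=\widehat{\f_0}$}.

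\head{Final Clusters} For $B\in\Adm$, a cluster $C$ of $\Omega$ is \emph{$B$-final} if $C$ meets $B$ and $C^+$ does not. The existence of such clusters is Fine's maximality principle \cite{Fine}.

\begin{lemma}[Maximality]\label{lemMax}
Let $B\in\Adm$. For every $S\in B$, the set $S\rup$ includes a $B$-final cluster. Every $B$-final cluster is locally admissible.
\end{lemma}

\begin{proof}
Each set $T\rup=\{T\}\cup\bigcap\{\widehat\f:\Box\f\in T\}$ is closed in the Stone topology. As $T$ ranges over a nonempty $\to^*$-chain in $B\cap S\rup$, the sets $B\cap T\rup$ are closed, nonempty and nested. By compactness they have a common point, which is an upper bound of the chain in $B\cap S\rup$. By Zorn's Lemma, the preordered set $B\cap S\rup$ has a maximal point, and its cluster is $B$-final.

If $C$ is $B$-final, then $B\cup d(B)$ includes $C$ and is disjoint from the upset $C^+$. So $C=(B\cup d(B))\cap C\rup$.
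\end{proof}

\head{Growing a Finite Model} Call a Kripke model \emph{faithful} if it is finite, irreflexive and weakly transitive, and each type realized in it is also realized in $\Omega$. We allow the empty model. All points of a faithful model are coherent.

\begin{lemma}[Extension Lemma]\label{lemExt}
If a faithful model $M$ omits a type realized in $\Omega$, then by adding at most $2^{n+1}$ points we can obtain a faithful model that realizes strictly more types.
\end{lemma}

\begin{proof}
Let $B$ be the set of theories whose type is omitted by $M$. It is nonempty, and it is admissible because it is a Boolean combination of the sets $\|\psi\|_v$ with $\psi\in\Sigma$. By Lemma \ref{lemMax}, there is a $B$-final cluster $C$, and $C$ is locally admissible.

Let $E$ be the set of points of $M$ whose type is realized in $C^+$, and put $U=E\rup$. Since $C^+$ is disjoint from $B$, the sets $E$ and $C^+$ realize exactly the same types. So for $\Diamond\chi\in\Sigma$,
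\begin{align*}
&\chi\text{ is true somewhere in }U\\
\text{iff }\ &\chi\text{ or }\Diamond\chi\text{ is true somewhere in }E\\
\text{iff }\ &\chi\text{ or }\Diamond\chi\text{ is true somewhere in }C^+\\
\text{iff }\ &\chi\text{ is true somewhere in }C^+.
\end{align*}
Thus $\Delta(U)=\Delta(C^+)$. Call this set $\Delta$.

Let $D$ be the small irreflexive cluster obtained from $C$ by Lemma \ref{lemSmall}. Form $M'$ from the disjoint union of $M$ and $D$ by letting every point of $D$ see every point of $U$. This model is irreflexive, and it is weakly transitive because $U$ is an upset. Since $M$ is an upset of $M'$, its points keep their types. Moreover, $D$ is a cluster of $M'$ with $D^+=U$.

Let $w\in D$ and $T\in C$ have the same color, and let $\psi\in\Sigma$. We apply the Cluster Lemma in $M'$, then Lemma \ref{lemSmall}, and then the Cluster Lemma in $\Omega$:
\begin{align*}
M',w\models\psi\ &\text{ iff }\ D,w\models\psi^\Delta\\
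&\text{ iff }\ C,T\models\psi^\Delta\ \text{ iff }\ \Omega,T\models\psi.
\end{align*}
Since $C$ and $D$ have the same colors, the new points realize exactly the types realized in $C$. So $M'$ is faithful. Since $C$ meets $B$, one of these types was omitted by $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmMain}]
Take $\Lambda=\wk$. Starting with the empty model, apply Lemma \ref{lemExt} as long as possible. There are at most $2^n$ types, so we stop at a faithful model with at most $2^n\cdot2^{n+1}$ points that realizes every type of $\Omega$. If $\f_0$ is consistent, then $\|\f_0\|_v=\widehat{\f_0}\neq\varnothing$, so one of these types contains $\f_0$.
\end{proof}

\section{Generalization to cofinal subframe logics}\label{secSub}

A subset $X$ of a frame is \emph{cofinal} if $w\rup$ meets $X$ for every $w\in X\rup$. A \emph{$\Lambda$-frame} is a Kripke frame validating $\Lambda$. We call $\Lambda$ a \emph{canonical cofinal subframe logic} if its canonical frame is a $\Lambda$-frame, and the restriction of any $\Lambda$-frame to a cofinal subset is again a $\Lambda$-frame (cf.\ \cite[Ch.~9]{CZ}).

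Attaching a cluster need not preserve the validity of $\Lambda$. For the next result, which is \cite[Thm.~VII.2]{BBF}, we therefore follow that paper in taking a quotient of a final submodel. The truth lemma for this submodel is now a direct consequence of the Cluster Lemma.

\begin{thm}\label{thmSub}
Let $\Lambda\supseteq\wk$ be a canonical cofinal subframe logic and $\Lang$ a natural sublanguage. Then $\mul\Lambda$ is sound for $\Lambda$-frames and weakly complete for finite $\Lambda$-frames.
\end{thm}

\begin{proof}
Let $\f_0$ be consistent, and let $\Omega$ and $v$ be as in Section \ref{secProof}. The modal algebra $\Adm$ is countable and validates $\Lambda$, so it is a quotient of the free $\Lambda$-algebra on countably many generators. By duality \cite[Ch.~5]{BdRV}, its ultrafilter frame $(\Omega,\to)$ is isomorphic to a generated subframe of the canonical frame of $\Lambda$. So it is a $\Lambda$-frame.

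Let $W$ be the union of the clusters that are $\|\chi\|_v$-final for some $\chi\in\Sigma\cup\{\top\}$. We view $W$ as a Kripke model under the restriction of $v$. By Lemma \ref{lemMax} for $B=\Omega$, it is cofinal, so its frame is a $\Lambda$-frame. A strictly ascending chain of its clusters has at most $n+1$ members, since no two of them are final for the same $\chi$. We can therefore argue by induction on \emph{depth}, the greatest length of such a chain starting at a given cluster.

\smallskip
\emph{Each point of $W$ has the same type in $W$ as in $\Omega$.} Let $C\subseteq W$ be a cluster, with $C^+$ computed in $\Omega$, and suppose that the claim holds on $C^+\cap W$. These points are then coherent in $W$. By Lemma \ref{lemMax}, a formula of $\Sigma$ true somewhere in $C^+$ is true somewhere in $C^+\cap W$. So the Cluster Lemma applies to $C$ in both models with the same $\Delta$, which proves the claim on $C$. In particular $W$ satisfies $\f_0$, since it includes a $\|\f_0\|_v$-final cluster.

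\smallskip
\emph{Bisimilarity with respect to $V$ has finitely many classes on $W$.} To a point $w$ in a cluster $C$, attach the following data: the color of $w$, the set of colors of $C$, the set of single colors of $C$, and the set of bisimilarity classes that meet $C^+\cap W$. Suppose that two points have the same data. A step within the cluster of one is matched by a step to the same color within the cluster of the other, and the resulting points again have the same data. A step out of the cluster is matched by a step to a bisimilar point. So points with the same data are bisimilar. By induction, there are finitely many classes at each depth.

\smallskip
The quotient map by bisimilarity is a surjective d-morphism that respects $V$. By Lemma \ref{lemInv}, the finite quotient satisfies $\f_0$ and its frame validates $\Lambda$.
\end{proof}

The size of the quotient has a bound computable from $n$. So when $\Lambda$ is also finitely axiomatized, provability of $\Lang$-formulas in $\mul\Lambda$ is decidable. This covers, among others, $\mathsf{K4}$, $\mathsf{K4D}$, $\mathsf{K4.1}$--$\mathsf{K4.3}$, $\mathsf{S4}$, $\mathsf{S4.1}$--$\mathsf{S4.3}$ and the logic $\mathsf{wK4T_0}$ below.

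\section{Completeness for $T_0$ and $T_D$ spaces}\label{secTop}

A space is $T_0$ if distinct points have distinct families of open neighborhoods, and $T_D$ if each point is isolated in its closure. The logics $\mathsf{wK4T_0}$ and $\mathsf{K4}$ extend $\wk$ by, respectively,
\begin{gather*}
p\wedge\Diamond(q\wedge\Diamond p)\Rightarrow\Diamond p\vee\Diamond(q\wedge\Diamond q),\\
\Diamond\Diamond p\Rightarrow\Diamond p.
\end{gather*}
The first axiom is valid on $T_0$ spaces and the second on $T_D$ spaces \cite{BEG,Esakia}. Both are Sahlqvist formulas. On weakly transitive frames, the first says that $w\to s\to w$ only if $w$ or $s$ is reflexive, and the second expresses transitivity. These conditions pass to subframes, so Theorem \ref{thmSub} applies to both logics. We obtain \cite[Thm.~III.6]{BBF} by using essentially the space constructed there.

\begin{thm}
For every natural sublanguage $\Lang$, the logic $\mul{\mathsf{wK4T_0}}$ is sound and weakly complete for $T_0$ spaces, and $\mul{\mathsf{K4}}$ is sound and weakly complete for $T_D$ spaces.
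\end{thm}

\begin{proof}
Soundness follows from the validity of the axioms. By Theorem \ref{thmSub} and Lemma \ref{lemInv}, it remains to show that each frame $(W,\to)$ for the logic is a d-morphic image of a space of the required kind. Let $R$ be the set of reflexive points, put
\[X=(R\times\mathbb N)\cup((W\setminus R)\times\{0\}),\]
and let $\pi\colon X\to W$ be the projection. Declare $O\subseteq X$ open if, for each $p\in O$, the set $\pi^{-1}(\pi(p)\up)\setminus O$ is a finite subset of $R\times\mathbb N$. This condition is preserved by unions and finite intersections, so it defines a topology. The sets $N_p=\pi^{-1}(\pi(p)\rup)$ are open, and the points of $R\times\mathbb N$ are closed.

\emph{The map $\pi$ is a d-morphism.} Let $\pi(p)=w$ and $Y\subseteq W$. If $w\to s\in Y$, then every open $O\ni p$ contains a point over $s$ other than $p$. Indeed, if $s\in R$ it contains infinitely many, and otherwise it contains $(s,0)$, where $s\neq w$. So $p\in d(\pi^{-1}Y)$. Conversely, $N_p\setminus\{p\}\subseteq\pi^{-1}(w\up)$, because $p$ is the only point over $w$ when $w\notin R$. So $p\in d(\pi^{-1}Y)$ implies $w\in d(Y)$.

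\emph{The $T_0$ case.} Suppose that neither $N_p$ nor $N_q$ separates the distinct points $p,q$. Then $\pi(p)$ and $\pi(q)$ lie in one cluster. One of them is reflexive, by the definition of $X$ if they are equal and by the frame condition otherwise. So one of $p,q$ is a closed point, and its complement separates them.

\emph{The $T_D$ case.} Let $\pi(p)=w$. If $w\in R$, then $\{p\}$ is closed. Otherwise $\{p\}=\pi^{-1}\{w\}$, so $d\{p\}=\pi^{-1}d\{w\}$. By transitivity, $d\{w\}$ is disjoint from $w\rup$. Hence $N_p$ meets the closure $\{p\}\cup d\{p\}$ only in $p$.
\end{proof}

\section{Conclusion and comparison with other work}\label{secConc}

We have derived completeness, decidability and an exponential model property for the topological $\mu$-calculus from a lemma about one cluster and a greedy construction.

The closest proof is that of \cite{BBF}.\footnote{The detailed comparison is with the arXiv version. We have not seen the full text of the journal version \cite{BBFj}, whose abstract describes the same final-submodel method.} From it we keep the local definability of final clusters, the observation that like points of a cluster are bisimilar, and the doubling of reflexive points. Our set $Q\cup(P\setminus C)$ corresponds to the formula $\eta$ in its Functional Truth Lemma. That lemma compares membership in a theory with truth in the whole final model. It therefore needs an induction on depth, a bisimulation-invariance hypothesis on the substituted formulas, a companion statement about approximants, and a prior proof that the approximants stabilize. The Cluster Lemma compares a model with one of its own clusters, and keeps everything above that cluster fixed. Both inclusions of the fixed point case then come from the one equivalence (\ref{eqFix}). Since the lemma uses the rest of the model only through coherence and the set $\Delta$, we can reuse points already built, and this gives the exponential bound.

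Fern\'andez-Duque and Papafilippou \cite[Thm.~2]{FP} show that, in finite models, truth on a root cluster is determined by that cluster and by the formulas true at the final points of each depth above it. They also let bound variables stand for their binding formulas, much as our coherent types do. Their goal is an expressive completeness theorem in the style of Dawar and Otto \cite{DO}, and they rely on \cite{BBF} for the FMP. The Cluster Lemma holds in infinite general frames as well, which is what allows it to connect provability with finite models.

For logics without fixed points, Kudinov and Shapirovsky \cite{KS} use the local finiteness of clusters, and separately the maximality principle, to prove the FMP of $\wk$ and related systems. For transitive frames, Goldblatt and Hodkinson \cite{GH} obtain completeness and FMP for tangled modalities by filtration. Our argument uses neither a reduction to tangled modalities nor the completeness of the $\mu$-calculus over arbitrary frames.

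\end{document}
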